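# A Sharp Threshold for Learning Sparse Boolean Polynomials by Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— A function $f:\{-1,1\}^n\to\mathbb R$ with $s$ significant Fourier coefficients is observed, with noise, at $m$ uniformly random points. Negahban and Shah showed that $\ell_1$ minimization stably learns all such functions from $O(s^2n)$ samples, and later work found the optimal order of magnitude. We determine the leading constant when $s\to\infty$ and $s=2^{o(n)}$. If $K$ is a power of two, then $(1+\eta)Kn\ln K$ samples give stable recovery at every sparsity up to $(1-\eta)K$. With $(1-\eta)Kn\ln K$ samples, no method recovers all $K/2$-sparse functions. The phase transition is therefore a staircase, and the convex program needs asymptotically no more samples than the best estimator. We also find the limits of the restricted isometry constants of order $K$.**

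## I. Introduction.

Every real function on the cube is a linear combination of the parities $\chi_J(x)=\prod_{i\in J}x_i$, $J\subset[n]$. The function is *$s$-sparse* if at most $s$ parities are needed:

$$f=\sum_{i=1}^s\alpha_{J_i}\chi_{J_i}. \tag{1}$$

For example, a function of only $k$ variables is $2^k$-sparse. Negahban and Shah [1] treated learning $f$ from random examples as a compressed sensing problem. With $m\ge4096s^2n$ samples and noise level $\epsilon$, they proved that $\ell_1$ minimization has error at most $4\epsilon+8\|\alpha_{S^c}\|_1(n/m)^{1/4}$ for $|S|=s$. Their proof is uniform: one sample serves all functions and all noise vectors.

Better uniform bounds follow from the restricted isometry estimates of Candès and Tao [2], Rudelson and Vershynin [3], and Haviv and Regev [4]. The strongest we know is due to Burstein, Iosevich and Krause [5], for whom $O(s\log s\,\log(2^n/s))$ random points suffice. Błasiok, Lopatto, Luh, Marcinek and Rao [6] proved a lower bound of the same order over a wide range of $s$. For a single function fixed in advance, $O(sn)$ samples are enough [7], but that is a weaker guarantee.

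These results do not locate the uniform threshold. Nor do they say whether convexity or stability costs a constant factor in the number of samples.

### A. Summary of results.

We show that, for subexponential sparsity, neither has such a cost. If $s$ is a power of two, the estimator of [1] has threshold $(2+o(1))sn\ln s$, and so does the best possible estimator. The same number of samples handles sparsity almost $2s$. Our main contribution is the upper bound. The matching obstruction is the subspace example of [6], for which we track the constant.

The proof has three ingredients.

1. A function with small Fourier $\ell_1$ norm splits into pieces living on affine subspaces and a remainder with small fourth moment. This follows the spirit of Green and Sanders [8].
2. The remainder is sampled with vanishing distortion. We combine the multiscale entropic descent of [5] with a new bound that confines the relevant frequencies to a set of size $s^{O(1)}$ with a short description.
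3. An $\ell_1$ uncertainty principle, in which the support size is rounded down to a power of two, produces the staircase.

## II. Setup and problem statement.

### A. Notations.

We write $\mathbb E,\mathbb P$ for the uniform average and measure on the cube, and $\mathbb E_m,\mathbb P_m$ for their empirical versions on the sample. Other probabilities are written $\Pr$. For functions, $\langle f,g\rangle=\mathbb Efg$ and $\|f\|_2^2=\mathbb Ef^2$. Throughout, $K=2^d$ is a power of two and

$$H(\rho)=\rho\ln\rho-\rho+1,\qquad H(0)=1 .$$

### B. Fourier representation.

We identify subsets of $[n]$ with $\mathbb F_2^n$, so that $\chi_J\chi_{J'}=\chi_{J+J'}$. Put

$$\alpha_J(f)=\langle f,\chi_J\rangle,\qquad \|f\|_*=\sum_J|\alpha_J(f)|,\qquad f_Q=\sum_{J\in Q}\alpha_J(f)\chi_J .$$

Then $|f|\le\|f\|_*$ pointwise and $\|fg\|_*\le\|f\|_*\|g\|_*$.

The *cells* of a subspace $W\subset\mathbb F_2^n$ are the maximal subsets of the cube on which every $\chi_J$, $J\in W$, is constant. Each cell $V$ has $\mathbb P(V)=1/|W|$ and $\|\mathbf 1_V\|_*=1$.

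### C. Observation model.

The points $x^1,\dots,x^m$ are independent and uniform. With $A_{iJ}=\chi_J(x^i)$ and $\alpha$ the coefficient vector of the unknown function, we observe

$$y=A\alpha+\varepsilon,\qquad \|\varepsilon\|_2\le\epsilon\sqrt m. \tag{2}$$

### D. Problem statement.

Given the sample, call an estimator *$(s,C)$-stable* if

$$\|\widehat\alpha-\alpha\|_2\le C\epsilon+C\|\alpha_{S^c}\|_1/\sqrt s \tag{3}$$

for all $\alpha,\epsilon,\varepsilon$ as in (2) and all $|S|\le s$. We seek the smallest $m$ for which this is possible with bounded $C$.

## III. Results.

### A. Recovery algorithm.

We use the program of [1] unchanged:

$$\widehat\alpha\in\arg\min_\beta\|\beta\|_1\quad\text{subject to}\quad\|A\beta-y\|_2\le\epsilon\sqrt m. \tag{4}$$

### B. Sample complexity.

***Theorem 1:*** For every $\eta\in(0,1)$ there are $c,c_1,K_0>0$ with the following property. Let $K$ be a power of two with $K_0\le K\le2^{cn}$, and let

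$$m\ge(1+\eta)Kn\ln K. \tag{5}$$

With probability at least $1-4^{-n}$, simultaneously for all $\alpha,\epsilon,\varepsilon$ as in (2) and all $|S|\le(1-\eta)K$, every solution of (4) satisfies

$$\|\widehat\alpha-\alpha\|_2\le c_1\epsilon+\frac4\eta\,\frac{\|\alpha_{S^c}\|_1}{\sqrt K}. \tag{6}$$

The second result concerns sequences of parameters with

$$K=2^d\to\infty,\qquad d/n\to0,\qquad \frac{m}{Kn\ln K}\to\gamma\in(0,\infty). \tag{7}$$

***Theorem 2:*** Assume (7), and let $[\rho_-,\rho_+]=\{\rho\ge0:H(\rho)\le1/\gamma\}$. The minimum and maximum of $\|A\beta\|_2^2/m$ over $K$-sparse unit vectors converge in probability to $\rho_-$ and $\rho_+$. If $\gamma<1$, then with probability tending to one, $\ker A$ contains the indicator vector of a set of size $K$.

Together, the theorems give the phase transition.

***Corollary 1:*** Let $s\to\infty$ with $\ln s=o(n)$. Let $K$ be the least power of two greater than $s$, and suppose that $s/K$ converges. Set

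$$m^*=\begin{cases}Kn\ln s,&\lim s/K<1,\\ 2Kn\ln s,&\lim s/K=1.\end{cases}$$

Fix $\eta\in(0,1)$. If $m\ge(1+\eta)m^*$, then for some fixed $C$ the program (4) is $(s,C)$-stable with probability tending to one. If $m\le(1-\eta)m^*$, then for every fixed $C$, with probability tending to one, no estimator is $(s,C)$-stable.

The usual restricted isometry criterion does not reach this threshold. Take $K=2s$. By Theorem 2, the condition $\delta_{2s}<1/\sqrt2$ of Cai and Zhang [9] begins to hold for $A/\sqrt m$ at $\gamma=1/H(1+1/\sqrt2)\approx4.86$. Recovery begins at $\gamma=1$, where the extreme sparse eigenvalues tend to $0$ and $e$.

## IV. Proof of Theorem 1.

We work under (7). *With high probability* means with probability $1-O(ne^{-2n})$, and inequalities are asserted sufficiently far along the sequence. Define

$$\mathcal B=\{f:\|f\|_*\le1,\ \|f\|_2^2\le1/K\}.$$

A *$q$-set* is a union of at most $q$ cells of one subspace $W$ with $|W|\le qK$. A *$q$-block* is a function constant on the cells of such a subspace and nonzero on at most $q$ of them. The next four statements are proved in the Appendix.

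***Proposition 1:*** For every $\delta\in(0,1)$ there is $q=q(\delta)$ such that each $f\in\mathcal B$ can be written $f=f_0+f_1+\dots+f_p$, where $f_1,\dots,f_p$ are $q$-blocks and

$$\sum_{i\ge1}\|f_i\|_*\le1+\delta,\qquad \sum_{i,j\ge0,\ i\ne j}\mathbb E|f_if_j|\le\frac\delta K,\qquad \mathbb Ef_0^4\le\frac\delta K. \tag{8}$$

***Proposition 2:*** For every $\zeta>0$ there is $\delta=\delta(\zeta,\gamma)>0$ such that, with high probability, $|\mathbb E_muv-\mathbb Euv|\le\zeta/K$ for all $u,v\in\mathcal B$ with $\mathbb Eu^2v^2\le\delta/K$.

***Lemma 1:*** Fix $q$ and $\theta\in\mathbb R$. With high probability, every $q$-set $T$ satisfies

$$\theta\,\mathbb P_m(T)\le(e^\theta-1)\mathbb P(T)+\frac{1+o(1)}{\gamma K}. \tag{9}$$

***Lemma 2:*** For every $\kappa\in(0,1)$ there is $C_\kappa$ such that, whenever $\mathbb P(T)\le(1-\kappa)/K$, every function $f$ satisfies

$$\max_J|\alpha_J(f\mathbf 1_T)|\le\frac{1+\kappa}{2K}\|f\|_*+\frac{C_\kappa}{\sqrt K}\|f\mathbf 1_{T^c}\|_2. \tag{10}$$

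*Step 1: only the blocks are distorted.* Fix $\zeta\in(0,1)$. Choose $\delta\le\zeta/2$ for which Proposition 2 has accuracy $\zeta/90$, and decompose $f\in\mathcal B$ by Proposition 1.

Let $u$ be the sum of any subfamily of $f_0,\dots,f_p$, and let $v=f-u$. By (8), $\|u\|_*,\|v\|_*\le3$ and $2\mathbb E|uv|\le\delta/K$. Hence $\|u\|_2^2+\|v\|_2^2\le2/K$. Proposition 2 therefore applies to $(u/3,v/3)$, and also to $(f_0/3,f_0/3)$.

The average of $4uv$ over all subfamilies is $\sum_{i\ne j}f_if_j$. So, with high probability, every $f\in\mathcal B$ satisfies

$$\Big|\mathbb E_mf^2-\mathbb Ef_0^2-\sum_{i\ge1}\mathbb E_mf_i^2\Big|\le\frac\zeta K,\qquad \Big|\mathbb Ef^2-\sum_{i\ge0}\mathbb Ef_i^2\Big|\le\frac\zeta K. \tag{11}$$

*Step 2: functions that are small on the sample.* Take $m=m_0:=\lceil(1+\eta)Kn\ln K\rceil$, so that $\gamma=1+\eta$. Fix $\rho\in(0,1)$ and $\kappa\in(0,\eta/12]$ with $1/(\gamma H(\rho))<1-\kappa$. Implied constants in this step depend only on $\eta$.

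Suppose $f\in\mathcal B$ and $\mathbb E_mf^2\le\zeta/K$. For $i\ge1$, let $T_i$ be the union of those cells $V$ of the block $f_i$ on which $f_i\ne0$ and $\mathbb P_m(V)\le\rho\,\mathbb P(V)$. Lemma 1 with $\theta=\ln\rho$ gives $H(\rho)\mathbb P(T_i)\le(1+o(1))/(\gamma K)$. Thus $\mathbb P(T_i)\le(1-\kappa)/K$.

The other cells supporting $f_i$ are well sampled, so (11) gives

$$\|f_0\|_2^2+\rho\sum_{i\ge1}\|f_i\mathbf 1_{T_i^c}\|_2^2\le2\zeta/K .$$

Call $i\ge1$ *heavy* if $\|f_i\|_*>\sqrt\zeta$. There are at most $2/\sqrt\zeta$ heavy indices. Put $g=\sum_{i\text{ heavy}}f_i\mathbf 1_{T_i}$. Lemma 2 and Cauchy–Schwarz yield

$$\max_J|\alpha_J(g)|\le\frac{(1+\kappa)(1+\zeta)+O(\zeta^{1/4})}{2K}.$$

Summing over the other indices $i\geq 1$, we have $\sum\|f_i\mathbf 1_{T_i}\|_2^2\le\sum\|f_i\|_*^2/K\le2\sqrt\zeta/K$. Since (8) bounds the cross terms, $\|f-g\|_2^2=O(\sqrt\zeta)/K$.

Choose $\zeta=\zeta(\eta)$ small enough. Then, for every function $w$,

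$$\langle f,w\rangle\le\frac{1+\eta/6}{2K}\|w\|_*+\frac{\eta}{6\sqrt K}\|w\|_2 .$$

Take first $w=f$ and then $w=\sum_{J\in S}\operatorname{sgn}(\alpha_J(f))\chi_J$. We conclude that every $f\in\mathcal B$ with $\mathbb E_mf^2\le\zeta/K$ satisfies

$$\|f\|_2^2<\frac1K,\qquad \|f_S\|_*\le\frac12-\frac\eta4\quad\text{for all }|S|\le(1-\eta)K. \tag{12}$$

*Step 3: all admissible parameters.* The conclusion of Step 2 fails with probability $o(4^{-n})$ along every sequence with $K\to\infty$ and $d/n\to0$. Hence there are $c,K_0$ for which it fails with probability at most $4^{-n}/2$ whenever $K_0\le K\le2^{cn}$. Otherwise, counterexamples with $K_0=i$ and $c=1/i$ would form such a sequence.

For general $m\ge m_0$, form $\lfloor m/m_0\rfloor$ disjoint batches of size $m_0$. By Markov's inequality, with probability at least $1-4^{-n}$, the conclusion holds for at least half of them. These batches contain at least $m/4$ points. Therefore (12) holds for every $f\in\mathcal B$ with $\mathbb E_mf^2\le\zeta/(4K)$.

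*Step 4: the error bound.* Suppose $\Delta=\widehat\alpha-\alpha\ne0$, and let $M=\max(\|\Delta\|_1,\sqrt K\|\Delta\|_2)$. The function $f$ with coefficients $\Delta/M$ lies in $\mathcal B$, and feasibility gives $\mathbb E_mf^2\le4\epsilon^2/M^2$.

If $\mathbb E_mf^2>\zeta/(4K)$, then $M\le4\epsilon\sqrt{K/\zeta}$.

Otherwise (12) gives $M=\|\Delta\|_1$ and $\|\Delta_S\|_1\le(1/2-\eta/4)M$. As in [1], the inequality $\|\widehat\alpha\|_1\le\|\alpha\|_1$ and the triangle inequality give the cone condition

$$\|\Delta\|_1\le2\|\Delta_S\|_1+2\|\alpha_{S^c}\|_1.$$

Hence $M\le4\|\alpha_{S^c}\|_1/\eta$. Since $\|\Delta\|_2\le M/\sqrt K$, both cases imply (6). ∎

## V. Discussion.

For growing, subexponential sparsity, $\ell_1$ minimization becomes uniformly stable at the same sample size, to first order, as the best estimator. The only obstruction is an affine subspace that the sample misses.

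The result is asymptotic: our constants $c,c_1,K_0$ are poor, and the running time remains $2^{O(n)}$. We do not determine the threshold of (4) when $\ln s$ is comparable to $n$. In that range the term $d^2$ in (19) below is no longer negligible.

## Appendix

Auxiliary letters are local to each proof. The letter $C$ denotes constants depending at most on $\gamma$.

### A. Proof of Proposition 1.

We use the Balog–Szemerédi–Gowers theorem [10, Ch. 2], combined with Ruzsa's theorem [11], in the following form.

> For each $a>0$ there is $c>0$ such that the following holds. If $B$ has measure $\beta>0$ and $\Pr(x,y,z,xyz\in B)\ge a\beta^3$ for independent uniform $x,y,z$, then some cell $V$ has $\mathbb P(V)\le\beta/c$ and $\mathbb P(B\cap V)\ge c\beta$.

Here points are multiplied coordinatewise.

*Covering.* Put $\tau=\sqrt\delta/2$. The set $\{|f|>\tau\}$ has measure at most $1/(\tau^2K)$, and we cover it greedily by cells. Suppose its uncovered part $B$ has measure $\beta>\tau^2/K$. For $w=\operatorname{sgn}(f)\mathbf 1_B$, Hölder's inequality gives

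$$\tau\beta\le\langle f,w\rangle\le\|f\|_*^{1/2}\|f\|_2^{1/2}\Big(\sum_J\alpha_J(w)^4\Big)^{1/4}.$$

The last sum is the mean of $w(x)w(y)w(z)w(xyz)$. Thus $\Pr(x,y,z,xyz\in B)\ge\tau^4K\beta^4\ge\tau^6\beta^3$, and the quoted theorem supplies another cell.

After $p\le p_0(\delta)$ steps, the uncovered part has measure at most $\tau^2/K$. Each chosen $V_i$ is a cell of a subspace $U_i$ with $K/M\le|U_i|\le MK$, where $M=M(\delta)$.

*Merging.* Let $G(M)\ge1$ be a function specified below. Suppose $|U_i\cap U_j|>K/G(M)$ for some $i\ne j$. The elements of $U_i\cap U_j$ whose parities agree on $V_i$ and $V_j$ form a subspace of index at most two. Replace $V_i,V_j$ by the cell of this subspace containing both, and replace $M$ by $\max(M,2G(M))$.

After at most $p_0$ mergers, $|U_i\cap U_j|\le K/G(M)$ for all $i\ne j$, and $M$ is still bounded in terms of $\delta$.

*Refining.* Let $\sigma=\sigma(M)>0$, also specified below. Let $W_i$ be spanned by $U_i$ and the fewer than $1/\sigma$ cosets $L$ of $U_i$ with $\|f_L\|_*>\sigma$. Set

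$$f_i=f_{W_i}\mathbf 1_{V_i},\qquad f_0=f-\sum_{i\ge1}f_i .$$

For $i\ge1$, $f_i$ is a $q$-block with $q=\lceil2^{1/\sigma}M\rceil$. The functions $f_L$ belonging to different cosets are orthogonal on $V_i$, so

$$\mathbb E(f-f_{W_i})^2\mathbf 1_{V_i}\le\mathbb P(V_i)\sum_{L\not\subset W_i}\|f_L\|_*^2\le\sigma\,\mathbb P(V_i).$$

Write $G=G(M)$. Since $|W_i\cap W_j|\le4^{1/\sigma}K/G$, Cauchy–Schwarz gives

$$\sum_{i\ge1}\|f_i\|_*\le\sum_{i\ge1}\|f_{W_i}\|_*\le1+\sum_{1\le i<j}\|f_{W_i\cap W_j}\|_*\le1+p_0^22^{1/\sigma}G^{-1/2}.$$

Take $G$ large enough that this is at most $1+\delta$. Then $|f_0|\le3$ and $\sum_{i\ge0}|f_i|\le5$.

Let $O$ be the set of points lying in two or more of the $V_i$. Since $\mathbb P(V_i\cap V_j)\le|U_i\cap U_j|/(|U_i||U_j|)$, we have $\mathbb P(O)\le p_0^2M^2/(GK)$. On $V_i\setminus O$ we have $f_0=f-f_{W_i}$, and outside all the cells $f_0=f$. Therefore

$$\sum_{i\ne j}\mathbb E|f_if_j|\le25\,\mathbb P(O)+\frac{2p_0M\sqrt\sigma}K,\qquad \mathbb Ef_0^4\le81\,\mathbb P(O)+\frac{p_0M\sigma+2\tau^2}K .$$

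Choosing $\sigma(M)$ small and then $G(M)$ large proves (8). ∎

### B. Proofs of Lemmas 1 and 2.

*Proof of Lemma 1:* There are at most $(qK)^n$ subspaces of size at most $qK$. So there are at most $(qK)^n(2^n+1)^q=e^{n\ln K+O(n)}$ sets $T$. The mean of $\exp(\theta m\mathbb P_m(T))$ is at most $\exp(m(e^\theta-1)\mathbb P(T))$. Markov's inequality and a union bound give (9) with failure probability $e^{-2n}$. ∎

*Proof of Lemma 2:* We first show that a function $w$ on any cube, with fewer than $2^{b+1}$ nonzero values, satisfies

$$\Big|\sum_xw(x)\Big|\le2^b\|w\|_* . \tag{13}$$

This is clear for at most one nonzero value, and hence for $b=0$. For the induction step, fix a set $D$ with $2\le|D|<2^{b+1}$. Maximize $\sum_xw(x)$ over the polytope of functions supported in $D$ with $\|w\|_*\le1$, and take a maximizing vertex $w$.

Some $\alpha_J(w)$ vanishes. Otherwise the norm would be linear near $w$, on a space of dimension at least two, and $w$ would not be a vertex. The maximum is positive, so $J\ne\emptyset$.

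Thus $w$ has equal sums on the two halves $\{\chi_J=\pm1\}$. One half contains fewer than $2^b$ points of $D$, and $\|w(1\pm\chi_J)/2\|_*\le1$. By induction the sum on that half is at most $2^{b-1}$, which proves (13).

For (10), multiplying $f$ by $\chi_J$ reduces us to $J=\emptyset$. Fix a power of two $B\ge8/\kappa^4$. Viewing cubes as vector spaces over $\mathbb F_2$, let $\Lambda$ be a uniformly random affine map from a cube with $BK$ points into our cube. The images of its points are uniform and pairwise independent, and $\|f\circ\Lambda\|_*\le\|f\|_*$.

Put $w=(f\mathbf 1_T)\circ\Lambda$ and $v=(f\mathbf 1_{T^c})\circ\Lambda$. By Cauchy–Schwarz and Parseval, $\|v\|_*\le(\sum_zv(z)^2)^{1/2}$. So the mean of $\|v\|_*$ is at most $\sqrt{BK}\|f\mathbf 1_{T^c}\|_2$.

Let $N$ count the points mapped into $T$. It has mean at most $(1-\kappa)B$ and variance at most $B$. By Chebyshev and Cauchy–Schwarz, the mean of $N\mathbf 1_{N\ge B}$ is at most $\sqrt{2B}/\kappa\le\kappa B/2$. Using (13) when $N<B$, we obtain

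$$\Big|\sum_zw(z)\Big|\le\frac B2\big(\|f\|_*+\|v\|_*\big)+N\mathbf 1_{N\ge B}\|f\|_* .$$

The mean of $\sum_zw(z)$ is $BK\,\mathbb Ef\mathbf 1_T$. Averaging over $\Lambda$ proves (10). ∎

### C. Proof of Proposition 2.

We need three further lemmas. The first is related to the dissociated-set method behind Chang's lemma (see [10, Ch. 4]). Its gain comes from excluding only short additive relations, of length $O(d/j)$ at amplitude $2^{-j}$.

For $1\le j\le2d$, put $k_j=2\lceil d/j\rceil$ and $r_j=4^jk_j$. For $I\subset\mathbb F_2^n$, let $Q_j(I)$ be the set of sums of at most $2k_j$ distinct elements of $I$, including the empty sum.

***Lemma 3:*** For each $f\in\mathcal B$ there are sets $I_j$ and functions $u_j$ with spectrum in $Q_j(I_j)$, $1\le j\le2d$, such that, with $h_j=f-u_1-\dots-u_j$,

$$\sum_j\|u_j\|_*\le1,\quad |I_j|\le r_j\|u_j\|_*,\quad |Q_j(I_j)|\le K^{36},\quad \sum_j4^j\,\mathbb Eh_j^4\le\frac CK. \tag{14}$$

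*Proof:* Start with $h_0=f$. Choose $I_j$ to maximize $\|(h_{j-1})_{Q_j(I)}\|_*-|I|/r_j$, and put $u_j=(h_{j-1})_{Q_j(I_j)}$. The $u_j$ have disjoint spectra and the maximum is nonnegative, which gives the first two claims. Since $|I_j|\le r_j$ and $jk_j\le6d$,

$$|Q_j(I_j)|\le\big(er_j/(2k_j)\big)^{2k_j}\le2^{6jk_j}\le K^{36}.$$

Fix $j$, and write $k=k_j$, $r=r_j$. Let $h$ be obtained from $h_j$ by deleting any set of Fourier coefficients. Comparing $I_j$ with $I_j\cup I$ shows that

$$\|h_{Q_j(I)}\|_*\le|I|/r\quad\text{for every }I. \tag{15}$$

We claim that

$$\mathbb Eh^4\le8\cdot4^{-j}\big(\|h\|_2^2+\|h\|_*^2/K\big). \tag{16}$$

Scan the frequencies in decreasing order of $|\alpha_J(h^3)|$. Starting from $I=\emptyset$, add $J$ to $I$ whenever $|I|<r$ and $J\notin Q_j(I)$. No nonempty subset of at most $2k$ elements of the final $I$ sums to zero.

Each initial segment $L$ of the scan has either $|I\cap L|=r$ or $L\subset Q_j(I\cap L)$. In both cases $\|h_L\|_*\le|I\cap L|/r$, by $\|h\|_*\le1$ or by (15). Summation by parts gives

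$$\mathbb Eh^4\le\sum_J|\alpha_J(h)||\alpha_J(h^3)|\le\frac1r\sum_{J\in I}|\alpha_J(h^3)|=\frac1r\mathbb Eh^3Z,$$

where $Z=\sum_{J\in I}\pm\chi_J$ with suitable signs. By Cauchy–Schwarz, $\mathbb Eh^4\le r^{-2}\mathbb Eh^2Z^2$.

Let $e_i$ be the $i$th elementary symmetric polynomial in the summands of $Z$, and put $\Lambda=2\sqrt{kr}$. We show that, pointwise,

$$Z^2\le\Lambda^2\big(2+k!\,e_k/\Lambda^k\big). \tag{17}$$

If $|I|<k$, then $e_k=0$ and this is immediate. Otherwise $i!\,e_i=P_i(Z)$, where $P_0=1$, $P_1(z)=z$, and we have the Krawtchouk recurrence

$$P_{i+1}(z)=zP_i(z)-i(|I|-i+1)P_{i-1}(z).$$

Thus $P_k$ is even. It is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries in $[0,\sqrt{kr}]$. So $P_k(z)=\prod_{i=1}^{k/2}(z^2-z_i^2)$ with real $|z_i|\le\Lambda$.

Write $y=Z^2/\Lambda^2$. Then $P_k(Z)/\Lambda^k$ is at least $-1$ for $y\le1$, and at least $(y-1)^{k/2}$ for $y\ge1$. In both cases it is at least $y-2$, proving (17).

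Distinct $k$-subsets of $I$ have distinct sums, so every Fourier coefficient of $e_k$ is $0$ or $\pm1$. Hence $\mathbb Eh^2e_k\le\|h\|_*^2$. Also $k!/\Lambda^k\le2^{-jk}\le1/K$ and $\Lambda^2/r^2=4^{1-j}$. Multiplying (17) by $h^2/r^2$ and averaging proves (16).

Finally, put $u_{2d+1}=h_{2d}$ and $b_i=\|u_i\|_2^2+\|u_i\|_*^2/K$, so that $\sum_ib_i\le2/K$. For $i\ge2$, apply (16) to $u_i$ at level $i-1$. Minkowski's inequality gives

$$(4^j\mathbb Eh_j^4)^{1/4}\le\sum_{i>j}2^{-(i-j)/2}(32b_i)^{1/4}.$$

Young's convolution inequality in $\ell_4$ now gives the last claim of (14). ∎

Next we generate the sample in two stages. Draw an $m\times K^8$ array $\Omega$ of independent uniform points, and choose $x^i$ uniformly from row $i$. Write $\mathbb E_\Omega,\mathbb P_\Omega$ for averages over the array. By Hoeffding's inequality and a union bound over parities, with failure probability at most $2^{n+1}e^{-m/2}$,

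$$|\mathbb E_\Omega w-\mathbb Ew|\le K^{-4}\|w\|_*\quad\text{for all }w. \tag{18}$$

We condition on such an array.

***Lemma 4:*** There is a countable family $\mathcal G$ of functions on $\Omega$, with lengths $\ell(g)\ge0$ satisfying $\sum_ge^{-\ell(g)}\le1$, such that $0\in\mathcal G$, $\ell(0)\le\ln3$, and the following holds. Each $f\in\mathcal B$ has $g_j,g_j'\in\mathcal G$, $1\le j\le2d$, with

$$|f-g_j|\le2^{-j},\qquad|f-h_j-g_j'|\le2^{-j}\quad\text{on }\Omega,$$

where $h_j$ is as in Lemma 3. Moreover, for every integer $t\ge1$,

$$\sum_j4^{-j}\ell(g_j)\le Cdn,\qquad\sum_{j\ge t}4^{-j}\ell(g_j')\le C\Big(\frac{dn}t+d^2+n\Big). \tag{19}$$

*Proof:* We use multiplicative weights with one entropy potential shared by all scales, an idea taken from [5]. Suppose we are given maps $\Phi_j:\Omega\to[-1,1]^D$ and a probability vector $\pi\in\mathbb R^D$. Start with the uniform vector $\mu$.

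At stage $j$, as long as some $\omega\in\Omega$ and sign $z$ satisfy $z(\pi-\mu)\cdot\Phi_j(\omega)>2^{-j}$, multiply $\mu$ coordinatewise by $\exp(z2^{-j}\Phi_j(\omega))$ and renormalize. Record each such $(\omega,z)$ in a multiset $T_j$.

By Hoeffding's lemma, an update decreases $\mathrm{KL}(\pi\|\mu)$ by at least $4^{-j}/2$. Thus

$$\sum_j4^{-j}|T_j|\le2\ln D .$$

The output $\mu\cdot\Phi_j$ of stage $j$ is within $2^{-j}$ of $\pi\cdot\Phi_j$ on $\Omega$. It is determined by the $\Phi_i$ and $T_i$ with $i\le j$.

We run this procedure twice. In the first run, the coordinates of each $\Phi_j$ are the $2^{n+1}$ functions $\pm\chi_J$, and $\pi\cdot\Phi_j=f$. Unused mass of $\pi$ is divided equally between two opposite coordinates. The outputs are the $g_j$.

In the second run, coordinates are indexed by $(i,l,\pm)$ with $i\le2d$ and $l\le K^{36}$. That coordinate of $\Phi_j$ is $\pm\chi_J$ if $i\le j$ and $J$ is the $l$th element of $Q_i(I_i)$ in lexicographic order, and is zero otherwise. By (14), a single $\pi$ satisfies $\pi\cdot\Phi_j=f-h_j$ for all $j$. Here $\ln D\le Cd$, and $\Phi_j$ depends only on $I_1,\dots,I_j$. Call the outputs $g_j'$ and the records $T_j'$.

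To define lengths, generate a description at random:

- Choose the zero function, the first run or the second run with equal probability. Choose $j\ge1$ with probability $2^{-j}$.
- In each record of index at most $j$, give every pair $(\omega,z)$ an independent multiplicity $\nu\ge0$ with probability $(1-K^{-10})K^{-10\nu}$.
- For the second run, put each frequency in each $I_i$, $i\le j$, independently with probability $2^{-n}$.

Discard descriptions with $j>2d$ or with some $|Q_i(I_i)|>K^{36}$. Let $e^{-\ell(g)}$ be the probability of describing $g$. Since $|\Omega|K^{-10}=o(n)$,

$$\ell(g_j)\le\sum_{i\le j}(10d|T_i|+2n),\qquad\ell(g_j')\le\sum_{i\le j}(10d|T_i'|+n|I_i|+2n).$$

Geometric summation bounds the terms not involving $I_i$ as required. For the others, (14) and $k_i\le2d/i+2$ give

$$\sum_{j\ge t}4^{-j}\sum_{i\le j}|I_i|\le\frac43\sum_i4^{\,i-\max(i,t)}k_i\|u_i\|_*\le C(d/t+1).$$

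This proves (19). ∎

Short descriptions give concentration. For a fixed function $\phi$ on $\Omega$, the mean of $\exp(m\mathbb E_m\phi)$ is at most $\exp(m\mathbb E_\Omega(e^\phi-1))$.

Fix $\Psi:\mathbb R\to[0,1]$, $\sigma\in(0,1]$ and $\theta\ge1$. For $g,g'\in\mathcal G$, write $\phi=\Psi(g-g')$ and $L=\ell(g)+\ell(g')+2n$. Apply the preceding bound to $\pm\sigma\phi$ and $\theta\phi$. Markov's inequality and a union bound show that, with probability at least $1-3e^{-2n}$, all pairs $g,g'$ satisfy

$$|\mathbb E_m\phi-\mathbb E_\Omega\phi|\le\sigma\mathbb E_\Omega\phi+\frac L{\sigma m},\qquad\mathbb E_m\phi\le e^\theta\mathbb E_\Omega\phi+\frac L{\theta m}. \tag{20}$$

We will use (20) for $O(d)$ choices of $(\Psi,\sigma,\theta)$, none depending on $f$.

***Lemma 5:*** For every $\zeta>0$ there is an integer $t\ge1$ such that, with high probability, all $f\in\mathcal B$ satisfy

$$|(\mathbb E_m-\mathbb E_\Omega)\min(f^2,4^{-t})|\le\zeta/K.$$

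*Proof:* Let $\sigma=2^{-a}$ for an integer $a\ge3$, and let $\theta=\sigma^{-3}$. Choose an integer $b\ge a+2$ with $e^\theta\sigma^{-4}4^{-b}\le\sigma$, and then $t\ge4^b/\sigma^2$. All sums below run over $t\le j<d$.

The function $\psi(y)=\min(y^2,1)-\min(y^2,1/4)$ is $2$-Lipschitz and vanishes on $[-1/2,1/2]$. We have

$$\min(f^2,4^{-t})=\min(f^2,K^{-2})+\sum_j4^{-j}\psi(2^jf).$$

Put $v_j=g'_{j+b}$ and define subsets of $\Omega$ by

$$B_j=\{|g_{j+a+2}-v_j|>\tfrac34\sigma2^{-j}\},\qquad E_j=\{|v_j|\ge2^{-j-2}\}.$$

By (19), $d=o(n)$ and $m\asymp Kdn$,

$$\frac1m\sum_j4^{-j}(\ell(v_j)+3n)\le\frac{C\sigma^2}K,\qquad\frac1m\sum_j4^{-j}\ell(g_{j+a+2})\le\frac C{\sigma^2K}.$$

On $B_j$ we have $|h_{j+b}|>\sigma2^{-j}/4$. So (14) and (18) give

$$\sum_j4^{-j}\mathbb P_\Omega(B_j)\le256\sigma^{-4}\sum_j4^j\mathbb E_\Omega h_{j+b}^4\le C\sigma^{-4}4^{-b}/K .$$

The second inequality of (20) now yields

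$$\sum_j4^{-j}(\mathbb P_m+\mathbb P_\Omega)(B_j)\le C\sigma/K.$$

Outside $B_j$ we have $|f-v_j|\le\sigma2^{-j}$. Hence $E_j\subset B_j\cup\{|f|\ge2^{-j-3}\}$. Since $\mathbb E_\Omega f^2\le2/K$, it follows that $\sum_j4^{-j}\mathbb P_\Omega(E_j)\le C/K$. By (20), the same bound holds for $\mathbb P_m$.

As $\psi(2^jv_j)\le\mathbf 1_{E_j}$, the first inequality of (20) gives

$$\sum_j4^{-j}|(\mathbb E_m-\mathbb E_\Omega)\psi(2^jv_j)|\le C\sigma/K .$$

Finally, $|\psi(2^jf)-\psi(2^jv_j)|\le2\sigma\mathbf 1_{E_j}+\mathbf 1_{B_j}$. The total deviation is therefore at most $C\sigma/K+K^{-2}$. Take $a$ large. ∎

We can now finish the proof of Proposition 2. For fixed $\kappa\in(0,1)$ and $\theta\ge1$, with high probability all $w\in\mathcal B$ satisfy

$$(\mathbb P_m+\mathbb P_\Omega)(|w|>\kappa)\le C\kappa^{-2}\Big(e^\theta\mathbb E_\Omega w^2+\frac1{\theta K}\Big). \tag{21}$$

To see this, choose $j$ with $\kappa/6<2^{-j}\le\kappa/3$, and let $g_j$ approximate $w$ as in Lemma 4. The set $\{|g_j|>2^{1-j}\}$ contains $\{|w|>\kappa\}$ and is contained in $\{|w|>2^{-j}\}$. Apply (20) to it, with $\ell(g_j)\le C4^jdn$.

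Let $u,v\in\mathcal B$ with $\mathbb Eu^2v^2\le\delta/K$. Then $uv$ and $f_\pm=(u\pm v)/2$ belong to $\mathcal B$, and $uv=f_+^2-f_-^2$. Take $t$ from Lemma 5 with accuracy $\zeta/4$, put $\tau=2^{-t}$, and write

$$uv=\min(f_+^2,\tau^2)-\min(f_-^2,\tau^2)+R .$$

We have $|R|\le|uv|\le1$, and $R=0$ unless $\max|f_\pm|>\tau$. Thus

$$|R|\le\kappa\mathbf 1_{|f_+|>\tau}+\kappa\mathbf 1_{|f_-|>\tau}+\mathbf 1_{|uv|>\kappa}.$$

Apply (21) to $f_\pm$ with parameters $(\tau,1)$ and to $uv$ with parameters $(\kappa,\theta)$. This gives

$$(\mathbb E_m+\mathbb E_\Omega)|R|\le\frac CK\Big(\frac\kappa{\tau^2}+\frac1{\kappa^2\theta}+\frac{e^\theta(\delta+o(1))}{\kappa^2}\Big).$$

Choose $\kappa$ small, then $\theta$ large, then $\delta$ small, so that this is at most $\zeta/(4K)$. Lemma 5 and (18) now give $|\mathbb E_muv-\mathbb Euv|\le3\zeta/(4K)+K^{-4}\le\zeta/K$. ∎

### D. Proofs of Theorem 2 and Corollary 1.

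*Proof of Theorem 2:* A $K$-sparse function with $\|f\|_2^2=1/K$ lies in $\mathcal B$. Decompose it as in Step 1. For $i\ge1$, the sets $\{f_i^2>y\}$ with $y>0$ are $q$-sets. Integrating (9) over $0<y<\|f_i\|_*^2$ gives

$$\theta\,\mathbb E_mf_i^2\le(e^\theta-1)\mathbb Ef_i^2+\frac{1+o(1)}{\gamma K}\|f_i\|_*^2 .$$

Sum over $i$, and use (8), (11) and $\theta\le e^\theta-1$. We obtain

$$\theta K\,\mathbb E_mf^2\le e^\theta-1+1/\gamma+O_{\theta,\gamma}(\zeta)+o(1).$$

Take $\theta=\ln\rho_+$, and also $\theta=\ln\rho_-$ if $\rho_->0$. For these values, $e^\theta-1+1/\gamma=\theta\rho_\pm$. Since $\zeta$ is arbitrary, the extreme values lie asymptotically in $[\rho_-,\rho_+]$.

For the reverse bounds we adapt the second moment argument of [6], which treats $\rho=0$. The same method is used for critical numbers of random matroids in [12]. Fix $\rho\ge0$ with $\gamma H(\rho)<1$, and put $\nu=\lfloor\rho m/K\rfloor$.

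For a $d$-dimensional subspace $W$, let $V_W$ be its cell containing $(1,\dots,1)$. Let $\mathcal E_W$ be the event that exactly $\nu$ samples lie in $V_W$. Since $K\mathbf 1_{V_W}=\sum_{J\in W}\chi_J$, this event provides a $K$-sparse vector with Rayleigh quotient $K\nu/m\to\rho$. For $\rho=0$ it provides the asserted kernel vector. So it suffices to show that some $\mathcal E_W$ occurs with probability tending to one.

Put $p=1/K$, $p'=\nu/m$ and $\pi=\Pr(\mathcal E_W)$. With $\mathrm{KL}$ the Bernoulli divergence, let

$$\Gamma=m\,\mathrm{KL}(p'\|p)=(\gamma H(\rho)+o(1))\,dn\ln2 .$$

The standard binomial estimate gives $\pi\ge e^{-\Gamma}/(m+1)$. Hence $\pi\ge2^{-(1-2\xi)dn}$ for some fixed $\xi\in(0,1/2)$.

Let $j=\dim(W\cap W')$. If $j=0$, the events $\mathcal E_W,\mathcal E_{W'}$ are independent. For $j\ge1$ we claim that

$$\Pr(\mathcal E_W\cap\mathcal E_{W'})\le2^{(1-\xi)jn}\pi^2. \tag{22}$$

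For $j\ge(1-\xi)d$, this follows by bounding the left side by $\pi$.

For smaller $j$, let $\Lambda_W$ equal $p'/p$ on $V_W$ and $(1-p')/(1-p)$ elsewhere. Since $\mathbb P(V_W\cap V_{W'})=2^jp^2$,

$$\mathbb E\Lambda_W\Lambda_{W'}=1+\frac{(p'-p)^2(2^j-1)}{(1-p)^2}=1+O(K^{-1-\xi}).$$

On $\mathcal E_W$ we have $\prod_i\Lambda_W(x^i)=e^\Gamma$. By Markov's inequality, the left side of (22) is therefore at most $(m+1)^2\pi^2\exp(O(mK^{-1-\xi}))=2^{o(n)}\pi^2$. This proves (22).

A fixed $W$ has at most $2^{jd}$ subspaces of dimension $j$. Each lies in a uniformly random $W'$ with probability at most $2^{-j(n-d)}$. For the number of events $\mathcal E_W$ that occur, the second moment divided by the squared mean is thus at most

$$1+\sum_{j\ge1}2^{-j(\xi n-2d)}=1+o(1).$$

Chebyshev's inequality completes the proof. ∎

*Proof of Corollary 1:* Since $\ln K\sim\ln s$, sufficiency follows from Theorem 1, applied to $K$ or $2K$ with a smaller $\eta$.

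For necessity, note that kernel vectors survive the deletion of samples, so we may take $m=\lfloor(1-\eta)m^*\rfloor$. If $\lim s/K<1$, Theorem 2 gives a kernel vector with $K\le2s$ nonzero entries. Two distinct $s$-sparse vectors then have identical noiseless observations.

If $s/K\to1$, apply Theorem 2 to $2K$. Write the resulting kernel vector as $\alpha-\alpha'$, where $\alpha,\alpha'$ have disjoint supports of size $K$. They have identical observations and lie at distance $\sqrt{2K}$. Each has $\ell_1$ tail $K-s=o(K)$ beyond $s$ coordinates. Thus (3) would give $\sqrt{2K}\le2C(K-s)/\sqrt s=o(\sqrt K)$, a contradiction. ∎

## References

[1] S. Negahban and D. Shah, "Learning sparse Boolean polynomials," in *Proc. 50th Allerton Conference*, 2012.

[2] E. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inf. Theory*, vol. 52, 2006.

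[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[4] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[5] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[6] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," arXiv:1903.12135.

[7] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] B. Green and T. Sanders, "Boolean functions with small spectral norm," *Geom. Funct. Anal.*, vol. 18, 2008.

[9] T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

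[10] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[11] I. Ruzsa, "An analog of Freiman's theorem in groups," *Astérisque*, vol. 258, 1999.

[12] P. Gao, J. Mausberg, and P. Nelson, "Evolution of random representable matroids: minors, circuits, connectivity and the critical number," arXiv:2404.17024, 2024.
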